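# Skippy: Bandwidth-efficient Adaptive Regularization with One Column per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix adaptive methods move a $d\times d$ preconditioner through the processor at every step. Sketching lowers this traffic to $d\ell$ words, at a price in regret that depends on the bottom eigenvalues of the gradient covariance. We study what limited traffic costs when storage is plentiful. For convex Lipschitz losses fixed in advance, we give a randomized algorithm that attains the full-matrix second-order regret bound with no spectral error. In all but $\mathrm{poly}(d)\,\tilde O(T^{4/5})$ of the $T$ rounds, it reads one column of its preconditioner and uses one gradient, one Euclidean projection and $O(d)$ arithmetic. In particular, over long horizons, optimal $O(d\log T)$ regret for arbitrary exp-concave losses is attainable at the amortized cost of gradient descent. No smoothness is assumed. We also prove an unconditional lower bound for deterministic algorithms, and for adversaries that see the current play. There, the minimax regret with $\ell$ vector transfers per round is $\tilde\Theta(\min\{\sqrt T,d^2/\ell\})$, even with free computation and a cache of $\Omega(d^2)$ bits.

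## 1 Introduction

Full-matrix AdaGrad [2], Online Newton Step (ONS) [3] and MetaGrad [4] multiply each gradient by a dense matrix built from earlier gradients. For exp-concave losses this improves the regret from $\sqrt T$ to $d\log T$. It also raises the cost of a step from $d$ to $d^2$, in both arithmetic and memory traffic.

Feinberg, Chen, Sun, Anil and Hazan [1] argue that traffic is the growing concern, since accelerators gain arithmetic throughput faster than memory bandwidth. Their algorithm, Sketchy, keeps a rank-$\ell$ Frequent Directions (FD) sketch and pays for the discarded eigenvalues in its regret. They also analyze *step-skipping*, in which the matrix root is recomputed only occasionally. The stale matrix is still applied to every gradient, so it is still read in every round.

A sketch reduces storage and traffic together, which leaves open whether low traffic alone forces a loss. Suppose the whole matrix may be stored but can only rarely be read. How much of the full-matrix guarantee survives? The answer depends on randomization.

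- For arbitrary convex Lipschitz losses fixed in advance, we **attain the full-matrix second-order bound while reading one column of the preconditioner per round**, outside a vanishing fraction of rounds (Sec. 4.1).
- As a consequence, **optimal regret for exp-concave losses takes $O(d)$ amortized arithmetic**, with one Euclidean projection and $1+o(1)$ gradients per round. To our knowledge, all earlier algorithms with this regret for general exp-concave losses take order $d^2$ or more per round.
- For deterministic algorithms, and for adversaries that see the current play, we prove an **unconditional tradeoff between bandwidth and regret, tight up to logarithms** (Sec. 4.2). It allows any encoding of the optimizer state into vector-sized blocks.

The amortized claims require the horizon to exceed a large polynomial in $d$. Sec. 5 discusses this and the other limitations.

## 2 Setting and Definitions

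**Regret and adversaries.** Let $\mathcal K\subset\mathbb R^d$ be closed and convex with diameter at most $D$. In round $t$ the learner plays $x_t\in\mathcal K$. It then gets access to a convex loss $f_t$ through a subgradient map $\nabla f_t$, which satisfies $\|\nabla f_t\|\le L$ on $\mathcal K$. With $g_t=\nabla f_t(x_t)$, define

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad V_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle^2,$$

and $\mathrm{Regret}_T=\max_{u\in\mathcal K}\mathrm{Regret}_T(u)$.

An *oblivious* adversary fixes the losses and their subgradient maps in advance. The vectors $g_t$ still depend on the learner's coins through $x_t$. A *reactive* adversary chooses $f_t$ after seeing $x_t$. The two are equally powerful against deterministic algorithms.

We say that the losses have *curvature* $\beta\ge0$ if, for all $x,u\in\mathcal K$,

$$f_t(x)-f_t(u)\le\langle\nabla f_t(x),x-u\rangle-\beta\langle\nabla f_t(x),x-u\rangle^2 .$$

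Every convex loss has curvature $0$. An $\alpha$-exp-concave loss has curvature $\frac14\min\{\alpha,1/(4LD)\}$ [3, Lemma 3].

**Bandwidth.** We use a two-level memory in the spirit of [26]. A word has $w$ bits. *Slow memory* consists of $2^w$ blocks of $d$ words each. A *transfer* reads or writes one block, at an address that may depend on the data. Apart from slow memory, only a bounded *fast memory* persists between rounds. Computation and scratch space within a round are free, as are the round index and a random string. An algorithm has *bandwidth* $\ell$ if it makes at most $\ell T$ transfers in expectation against every adversary. A rank-$\ell$ sketch kept in slow memory has bandwidth $O(\ell)$.

**Projected gradients.** We handle constraints by a known reduction [14, 15]. For $y\in\mathbb R^d$, let $x=\Pi_{\mathcal K}(y)$ be its Euclidean projection. Let $n=(y-x)/\|y-x\|$, with $n=0$ if $y\in\mathcal K$. For a vector $g$, put $\tilde g=g+\langle -g,n\rangle_+\,n$.

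**Lemma 1** ([15]). *We have $\|\tilde g\|\le\|g\|$, and $\langle g,x-u\rangle\le\langle\tilde g,y-u\rangle$ for all $u\in\mathcal K$.*

*Proof.* See Sec. A.1.

We write $\tilde G_T=\sum_t\tilde g_t\tilde g_t^\top$. If no projection is active, this is the gradient covariance $G_T=\sum_tg_tg_t^\top$. The sum of the eigenvalues from the $\ell$-th largest onward is denoted $\lambda_{\ell:d}$.

## 3 Related Work

**Table 1.** Regret for exp-concave losses with tuned parameters, hiding logarithmic factors and $\alpha,L,D$. Traffic is amortized over a long horizon.

| Reference | Regret | Words moved per round | Adversary |
|---|---|---|---|
| Gradient descent [28] | $\sqrt T$ | $d$ | reactive |
| ONS and variants [3, 10–12] | $d$ | $d^2$ | reactive |
| FD-SON [5] | $\ell+\sqrt{\ell\lambda_{\ell:d}}$ | $d\ell$ | reactive |
| Batched ONS (Obs. 5) | $d^2/\ell$ | $d\ell$ | reactive |
| This paper, lower bound | $\Omega(\min\{\sqrt T,d^2/\ell\})$ | $d\ell$ | reactive |
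| This paper, algorithm | $d$ | $d$ | oblivious |

### 3.1 Sketching-based Approaches

FD [29] has been combined with ONS [5], MetaGrad [4], and AdaGrad and Shampoo [1]. Yang et al. [6, 7] remove the dimension factor from Sketchy's error term. All these guarantees depend on the part of the spectrum that the sketch misses. Cutkosky and Sarlós [8] obtain full-matrix-like bounds in linear time under favorable conditions on the gradients.

### 3.2 Faster Full-Matrix Methods

Following a question of Koren [13], several works reduce or remove the Mahalanobis projections of ONS [10–12]. They keep the dense matrix-vector product in each round. Lazy matrix updates [20] and leverage-score sampling [16] lower the cost of maintaining a covariance. Jiang, Peng and Weinstein [17] use sampling to maintain an approximate least-squares solution in nearly input-sparsity time. Our main difficulty is to *apply* the preconditioner cheaply when the losses are nonsmooth.

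Besides these sampling ideas, we borrow two devices. Adding curvature along a difference of subgradients is the idea of Shor's r-algorithm [18]. Averaging a slow and a fast iterate is the update of Lookahead [19].

### 3.3 Memory Lower Bounds

Lower bounds for convex optimization and feasibility [21–24] restrict the total storage. Our bound restricts traffic, and applies to algorithms that have room for all past data. Its core is a richness argument in the style of asymmetric communication complexity [25], applied to a hidden random subspace as in [21].

## 4 Algorithms and Main Theorems

Sec. 4.1 gives the algorithm and its guarantee, and Sec. 4.2 gives the lower bound.

### 4.1 Skipping the Preconditioner

Alg. 1 keeps an anchor $p\in\mathcal K$, a preconditioner $H$ factored as $H^{-1}=\sum_{i=1}^dv_iv_i^\top$, and the sum $s$ of the scaled gradients seen since the anchor last changed. It uses one random column $v_i$ to form an unbiased estimate of the step $p-H^{-1}s$. A few random probes detect when $s$ has grown. All matrix operations occur in the rarely called Alg. 2. Given an integer $k\ge5$, set

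$$\gamma=\frac1{100\,d\log(1+T)},\qquad q=\min\{1,\;d^2T^{-1/4+1/k}\},\qquad \tau=\frac{q\gamma^2}{2d},\qquad \theta=\frac{\tau}{\sqrt d\;T^{2/k}} .$$

Time is divided into *phases*, each with a fixed center $c$ and matrix $A$. To *start a phase* means to set $p=c$, $N=0$ and $\Phi(x)=Q(x)=\frac12\|x-c\|_A^2$.

**Algorithm 1** (`Skippy`)

1. Input: constraint set $\mathcal K$, step size $\eta$, horizon $T$, number of probes $k$.
2. Choose $c\in\mathcal K$, set $A=D^{-2}I$, start a phase, and run line 6 of Alg. 2.
3. For $t=1,\dots,T$:
   1. Draw $i\in[d]$ uniformly, set $y_t=p-d\,\langle v_i,s\rangle v_i$, and play $x_t=\Pi_{\mathcal K}(y_t)$.
   2. Receive $g_t$. Set $h_t=\eta\tilde g_t$ and $s\leftarrow s+h_t$.
   3. Set $q_t=1$ if $t=T$ or $\max_{j\le k}|\langle\zeta_j,s\rangle|\ge\theta$. Otherwise set $q_t=q$.
   4. With probability $q_t$, call `Refresh`.

**Algorithm 2** (`Refresh`)

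1. Set $a_t=\gamma\,(h_t-\eta\nabla f_t(p))$ and $\mu_t=1/(4\|a_t\|_{H^{-1}})$, with $\mu_t=0$ if $a_t=0$.
2. Add $\frac{\mu_t}2\langle a_t,x-p\rangle^2$ to both $Q(x)$ and $\Phi(x)$.
3. Add $\langle s-a_t,x-p\rangle$ to $\Phi(x)$, and add $h_th_t^\top/q_t$ to $N$.
4. Set $p\leftarrow\arg\min_{x\in\mathcal K}\Phi(x)$.
5. If $Q(p)\ge1$, or $\operatorname{tr}(A^{-1}N)\ge1$, or $t=T$, then set $c\leftarrow(c+p)/2$ and $A\leftarrow A+N$, and start a phase.
6. Set $s=0$ and $H=\nabla^2Q$. Factor $H^{-1}=\sum_{i=1}^dv_iv_i^\top$ and $A^{-1}=UU^\top$. For $j\le k$, set $\zeta_j=U\omega_j$ with independent uniform unit vectors $\omega_j\in\mathbb R^d$.

The main technical issue is that an unbiased play does not give an unbiased loss. If $f_t$ has a kink at the anchor, the sampling noise has a first-order cost, which can exceed the per-round regret of ONS by a power of $d$.

The vector $a_t$ measures this cost, and it also certifies a gain. The loss lies above two different tangent planes, which improves the linearized regret bound by $|\langle a_t,u-p\rangle|$. Line 2 spends this gain on curvature along $a_t$, shrinking later noise in that direction. A quadratic stays below an absolute value only locally, so the added curvature is discarded when the phase ends. If the phase ends because the anchor moved, the midpoint step in line 5 earns enough to pay for learning the curvature again.

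**Theorem 2.** *Let an oblivious adversary choose convex losses with curvature $\beta\ge0$, and let $T\ge2$ and $0<\eta\le1/(16LD)$. For every $u\in\mathcal K$, Alg. 1 guarantees*

$$\mathbb E\,\mathrm{Regret}_T(u)\le\frac{2+40\log\det\big(I+\eta^2D^2\,\mathbb E\tilde G_T\big)}{\eta}+(4\eta-\beta)_+\,\mathbb EV_T(u).$$

*The expected number of calls to `Refresh` is $O\big(d^2\,T^{3/4+1/k}\log^{5/2}T\big)$.*

*Proof.* See Sec. A.2.

A round without a refresh takes $O(kd)$ arithmetic, one gradient and one Euclidean projection. It touches only $p$, $s$, the probes and one column $v_i$. A refresh adds one gradient, $O(d^3)$ arithmetic and one Mahalanobis projection.

**Corollary 3.** *Take $k=20$, so that Alg. 1 makes $\tilde O(d^2T^{4/5})$ refreshes and $O(dT+\mathrm{poly}(d))$ arithmetic operations in expectation, apart from gradients and projections. With a suitable $\eta$:*

1. *For $\alpha$-exp-concave losses, $\mathbb E\,\mathrm{Regret}_T=O\big((1/\alpha+LD)\,d\log T\big)$.*
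2. *For convex losses with an a priori bound $\mathbb EV_T(u)\le\bar V$, we have $\mathbb E\,\mathrm{Regret}_T(u)=O\big(\sqrt{d\,\bar V\log T}+LD\,d\log T\big)$.*
3. *For convex losses with an a priori bound $\mathbb E\operatorname{tr}G_T\le\bar S$, we have $\mathbb E\,\mathrm{Regret}_T=O\big(D\sqrt{\bar S}+LD\big)$.*

*Proof.* See Sec. A.3.

The rate $d\log T$ is optimal even for least squares [27]. The second item is the tuned form of the full-matrix MetaGrad bound. The third covers the benchmark $D\operatorname{tr}G_T^{1/2}$ of [1], because $\sqrt{\operatorname{tr}G_T}\le\operatorname{tr}G_T^{1/2}$. A scalar step size also meets that benchmark [9], so the first two items carry the benefit of the full matrix.

### 4.2 The Price of Determinism

A simple deterministic way to save traffic is to hold the iterate fixed for about $d/\ell$ rounds and then take one ONS step. The next theorem shows that, in the worst case, no deterministic sketch or data structure improves on the better of this method and gradient descent by more than logarithmic factors.

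We take $\mathcal K$ to be the unit ball and use the least-squares losses

$$f_t(x)=\langle\phi_t,x\rangle+\langle\phi_t,x\rangle^2,\qquad\|\phi_t\|\le10. \tag{1}$$

Their Lipschitz and exp-concavity constants are absolute. The learner sees $\phi_t$ exactly after playing.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $\ell,w\ge1$, $\ell w\le\kappa d$ and $d^2\le T\le e^{\kappa d}$. For every randomized algorithm with bandwidth $\ell$ and at most $\kappa d^2$ bits of fast memory, a reactive adversary using losses (1) forces*

$$\mathbb E\,\mathrm{Regret}_T\ge\kappa\min\Big\{\sqrt T,\ \frac{d^2}{\ell w}\Big\}.$$

*For a deterministic algorithm, some fixed sequence of losses forces the same regret.*

*Proof.* See Sec. A.4.

The adversary hides a faint direction under strong noise from a fixed random subspace, and changes the direction about every $d/(\ell w)$ rounds. The learner may have stored the subspace, but cannot read enough of it to remove the noise before the direction changes.

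**Observation 5.** *Let $T\ge d^2$ and $1\le\ell\le d$. With words of $O(\log T)$ bits and $O(d)$ words of fast memory, a deterministic algorithm with bandwidth $\ell$ has regret $O(\min\{\sqrt T,\;d^2\log T/\ell\})$ on losses (1).*

*Proof.* See Sec. A.5.

## 5 Discussion

The spectral error of sketching is not forced by low traffic. When the full matrix can be stored, a deterministic method can replace that error by a factor $d/\ell$ in the exp-concave regret, and Thm. 4 shows that this factor is necessary. With randomization and oblivious losses, the factor disappears too.

The results have three limitations.

- **Horizon.** The amortization sets in late. With $k=20$, our bound on the arithmetic of refreshes falls below $dT$ only when $T$ is about $d^{20}$. We have not optimized this exponent, and Alg. 1 is not proposed as a practical optimizer.
- **Precision and storage.** Thm. 2 is stated in exact arithmetic, like the earlier upper bounds in Table 1, and we give no rounding analysis for it. The algorithm stores $O(d^2)$ numbers. Thm. 4 and Obs. 5 are both in the finite-word model.
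- **Addressing.** Thm. 4 counts transfers of whole vectors. It does not cover algorithms that gather scattered words at data-dependent addresses.

## 6 Conclusion

Over long horizons, full-matrix regret for nonsmooth convex losses can be obtained at the per-round cost of gradient descent. Deterministic algorithms instead face a tight tradeoff between bandwidth and regret. The main remaining question is the shortest horizon at which linear amortized cost is possible. ONS starts to outperform gradient descent near $T=d^2$, which suggests $\tilde O(dT+d^3)$ total work as a target.

## A Proof details

**Notation.** We write $\|x\|_A^2=x^\top Ax$ and $z_+=\max\{z,0\}$. The orthogonal projection onto a subspace $E$ is $P_E$. For matrices, $\|\cdot\|$ is the operator norm. Logarithms are natural.

### A.1 Proof of Lemma 1

The vector $\tilde g$ is either $g$ or the projection of $g$ onto $n^\perp$, so $\|\tilde g\|\le\|g\|$. For $u\in\mathcal K$ we have $\langle n,x-u\rangle\ge0$. Hence

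$$\langle\tilde g,y-u\rangle-\langle g,x-u\rangle=\|y-x\|\,\langle g,n\rangle_++\langle-g,n\rangle_+\langle n,x-u\rangle\ge0.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

A *batch* consists of the rounds after one refresh, or after initialization, up to and including the next refresh. The *ideal algorithm* is Alg. 1 with one change: it also sets $q_t=1$ whenever the updated sum satisfies $\|s\|_{A^{-1}}>\tau$.

**Lemma 6.** *When run with the same coins, Alg. 1 and the ideal algorithm coincide with probability at least $1-1/T$.*

*Proof.* Condition on the state at the start of a batch, except for its probes, and on all future column indices. This fixes the values that $s$ would take if no refresh occurred. The algorithms can first disagree in this batch only at the first such value with $\|s\|_{A^{-1}}>\tau$, and only if $|\langle\omega_j,U^\top s\rangle|<\theta$ for all $j$.

We have $\|U^\top s\|=\|s\|_{A^{-1}}$. A coordinate of a uniform unit vector lies in $(-\epsilon,\epsilon)$ with probability at most $\epsilon\sqrt d$. So the disagreement has probability at most $(\sqrt d\,\theta/\tau)^k=T^{-2}$. There are at most $T$ batches. $\blacksquare$

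We analyze the ideal algorithm and return to Alg. 1 at the end. In round $t$, let $p,A,H$ and $s^-$ denote the values at the start of the round. Let $\chi_t$ indicate a refresh. Define $a_t$ by line 1 of Alg. 2 in every round, whether or not it is computed. Fix $u\in\mathcal K$ and put

$$\delta_t=y_t-p,\qquad\bar\delta_t=-H^{-1}s^-,\qquad e_t=\|h_t\|_{A^{-1}}^2,$$

$$\rho_t=\langle h_t,y_t-u\rangle,\qquad r_t=\rho_t-2\chi_t\langle a_t,p-u\rangle_+ .$$

Given the past, $\delta_t$ has mean $\bar\delta_t$. The points $c$ and $p$ always lie in $\mathcal K$. Since $H\succeq A\succeq D^{-2}I$, $\|v_i\|_H=1$ and $\|s^-\|_{A^{-1}}\le\tau$, we have

$$e_t\le\tfrac1{256},\qquad\|a_t\|_{H^{-1}}\le\|a_t\|_{A^{-1}}\le\gamma,\qquad\|\bar\delta_t\|_H\le\tau,\qquad\|\delta_t\|_H\le d\tau\le\tfrac1{100}. \tag{2}$$

For any quantity $Z_t$ determined before $\chi_t$ is drawn,

$$\mathbb E[\chi_tZ_t/q_t]=\mathbb EZ_t. \tag{3}$$

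Let $\Gamma=\log\det(I+\eta^2D^2\,\mathbb E\tilde G_T)$, computed for the ideal algorithm. In sums over phases, $N$ denotes its final value in the phase.

**Lemma 7.** *We have $\mathbb E\sum_te_t=\mathbb E\sum_{\mathrm{phases}}\operatorname{tr}(A^{-1}N)\le2\Gamma$.*

*Proof.* In each phase, $\operatorname{tr}(A^{-1}N)=\sum_t\chi_te_t/q_t$, so the equality follows from (3).

Each summand is at most $1$. If $q_t=1$, this follows from (2). Otherwise $s$ has $A^{-1}$-norm at most $\tau$ both before and after $h_t$ is added, so $e_t\le4\tau^2\le q$. By line 5, $\operatorname{tr}(A^{-1}N)\le2$, and therefore

$$\log\det(A+N)-\log\det A\ge\log\big(1+\operatorname{tr}(A^{-1}N)\big)\ge\tfrac12\operatorname{tr}(A^{-1}N).$$

Sum over phases. By (3), the final matrix $A$ has mean $D^{-2}I+\eta^2\mathbb E\tilde G_T$. Concavity of $\log\det$ completes the proof. $\blacksquare$

**Lemma 8.** *In every round,*

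$$\eta\big(f_t(x_t)-f_t(u)\big)\le r_t-2\rho_t^2+\eta(4\eta-\beta)_+\langle g_t,x_t-u\rangle^2 .$$

*Proof.* Denote the left side by $R$ and the last term by $X$. Let $z=\eta\langle g_t,x_t-u\rangle$. By (2), $\|y_t-u\|\le2D$, so Lem. 1 gives $z\le\rho_t\le1/8$. The function $z-4z^2$ is increasing for $z\le1/8$. Hence

$$R\le z-4z^2+X\le\rho_t-4\rho_t^2+X. \tag{4}$$

For a second bound, pass through the anchor and apply Lem. 1 with comparator $p$:

$$R\le\langle h_t,y_t-p\rangle+\eta\langle\nabla f_t(p),p-u\rangle=\rho_t-\gamma^{-1}\langle a_t,p-u\rangle. \tag{5}$$

If $\chi_t=1$ and $\langle a_t,p-u\rangle>0$, combine (4) and (5) with weights $1-2\gamma\ge1/2$ and $2\gamma$. Otherwise use (4) alone. $\blacksquare$

Now fix a phase, with batches $j=1,\dots,J$. Let $p_j$ and $H_j$ be the anchor and preconditioner used during batch $j$. Let $s_j,a_j,\mu_j$ be the values used in its refresh. Let $\Phi_j,Q_j$ be the functions after line 3 of that refresh, with $\Phi_0=Q_0=\frac12\|\cdot-c\|_A^2$. Thus $p_{j+1}=\arg\min_{\mathcal K}\Phi_j$ and $H_{j+1}=\nabla^2Q_j$, which we take as definitions for $j=J$. Write $\bar p=p_{J+1}$, so that the next center is $c^+=(c+\bar p)/2$.

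**Lemma 9.** *In every phase, $\sum_{j=1}^J\|a_j\|_{H_j^{-1}}\le16\,d\log(1+T)$.*

*Proof.* Since $H_{j+1}=H_j+\mu_ja_ja_j^\top$,

$$\log\det H_{j+1}-\log\det H_j=\log\big(1+\tfrac14\|a_j\|_{H_j^{-1}}\big)\ge\tfrac18\|a_j\|_{H_j^{-1}} .$$

Use coordinates in which $H_1=A=I$. Then $\|a_j\|\le1$ and $\|a_j\|_{H_j^{-1}}\ge\|a_j\|/\|H_j\|^{1/2}$. It follows that

$$\|H_{j+1}\|\le\|H_j\|+\|H_j\|^{1/2}\le\big(\|H_j\|^{1/2}+1\big)^2 .$$

So $\|H_{J+1}\|\le(1+T)^2$, and $\log\det H_{J+1}\le2d\log(1+T)$. $\blacksquare$

**Lemma 10.** *In every phase, $\|\bar p-p_j\|_{H_j}\le4$ for all $j\le J$, and $\|y_t-c^+\|_A\le3$ for all its rounds $t$.*

*Proof.* Optimality of $p_j$ gives, for $x\in\mathcal K$,

$$\Phi_j(x)\ge\Phi_{j-1}(p_j)+\tfrac12\|x-p_j\|_{H_j}^2+\langle s_j-a_j,x-p_j\rangle. \tag{6}$$

Since $\Phi_J(\bar p)\le\Phi_J(p_J)=\Phi_{J-1}(p_J)$, we get

$$\|\bar p-p_J\|_{H_J}\le2\|s_J-a_J\|_{H_J^{-1}}\le2\big(\tau+\tfrac1{16}+\gamma\big)\le1 .$$

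The function $n_j=\sqrt{2Q_{j-1}}$ is the Euclidean norm of an affine map whose linear part has Gram matrix $H_j$. Therefore

$$|n_j(x)-n_j(x')|\le\|x-x'\|_{H_j}\le n_j(x)+n_j(x').$$

The phase did not end before batch $j$, so $n_j(p_j)\le\sqrt2$. Also $n_j(\bar p)\le n_J(\bar p)\le\sqrt2+1$. Thus $\|\bar p-p_j\|_{H_j}\le2\sqrt2+1\le4$.

Finally, $\|x-c\|_A\le n_j(x)$ for all $x$. For $t$ in batch $j$ this yields

$$\|y_t-c^+\|_A\le\|\delta_t\|_A+\|p_j-c\|_A+\tfrac12\|\bar p-c\|_A\le\tfrac1{100}+\sqrt2+\tfrac{\sqrt2+1}2\le3.\qquad\blacksquare$$

The next lemma is the main step. It holds for every comparator, however far from the anchors.

**Lemma 11.** *In every phase, with sums over its rounds and batches,*

$$\sum_t\big(r_t-\langle h_t,\delta_t-\bar\delta_t\rangle\big)\le\|u-c\|_A^2-\|u-c^+\|_A^2-\tfrac12Q_J(\bar p)+\sum_te_t+2\gamma\sum_j\|a_j\|_{H_j^{-1}} .$$

*Proof.* Using $2z_+=z+|z|$, write the left side as $S_1+S_2$, where

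$$S_1=\sum_j\Big(\langle s_j-a_j,p_j-u\rangle-|\langle a_j,p_j-u\rangle|\Big),\qquad S_2=\sum_t\langle h_t,\bar\delta_t\rangle .$$

Expanding $\|s_j\|^2_{H_j^{-1}}$ within each batch gives

$$S_2\le\tfrac12\sum_te_t-\tfrac12\sum_j\|s_j\|_{H_j^{-1}}^2. \tag{7}$$

To bound $S_1$, replace each term $\frac{\mu_j}2\langle a_j,x-p_j\rangle^2$ of $\Phi_J$ by its tangent at $\bar p$, namely

$$l_j(x)=\mu_j\langle a_j,\bar p-p_j\rangle\langle a_j,x-p_j\rangle-\tfrac{\mu_j}2\langle a_j,\bar p-p_j\rangle^2 .$$

The resulting function has Hessian $A$, and has the same value and gradient as $\Phi_J$ at $\bar p$. Optimality of $\bar p$ over $\mathcal K$ gives

$$\tfrac12\|u-c\|_A^2+\sum_j\big(\langle s_j-a_j,u-p_j\rangle+l_j(u)\big)\ge\Phi_J(\bar p)+\tfrac12\|u-\bar p\|_A^2 .$$

By Lem. 10 and the choice of $\mu_j$, we have $\mu_j|\langle a_j,\bar p-p_j\rangle|\le1$. Hence

$$S_1\le-\Phi_J(\bar p)+\tfrac12\|u-c\|_A^2-\tfrac12\|u-\bar p\|_A^2-\sum_j\tfrac{\mu_j}2\langle a_j,\bar p-p_j\rangle^2 .$$

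The parallelogram identity gives

$$\tfrac12\|u-c\|_A^2-\tfrac12\|u-\bar p\|_A^2=\|u-c\|_A^2-\|u-c^+\|_A^2-\tfrac14\|\bar p-c\|_A^2 .$$

Minimizing (6) and summing from $\Phi_0(p_1)=0$ shows that $-\Phi_J(\bar p)\le\frac12\sum_j\|s_j-a_j\|^2_{H_j^{-1}}$. Therefore

$$S_1\le\|u-c\|_A^2-\|u-c^+\|_A^2-\tfrac12Q_J(\bar p)+\tfrac12\sum_j\|s_j-a_j\|_{H_j^{-1}}^2. \tag{8}$$

Let $t$ be the last round of batch $j$. In the norm $\|\cdot\|_{H_j^{-1}}$ we have $\|s_j\|\le\tau+\sqrt{e_t}$ and $\|a_j\|\le\gamma$. Since $\tau\le\gamma$,

$$\tfrac12\|s_j-a_j\|^2-\tfrac12\|s_j\|^2\le(\tau+\sqrt{e_t})\|a_j\|+\tfrac12\|a_j\|^2\le\tfrac12e_t+2\gamma\|a_j\| .$$

Adding (7) and (8) proves the lemma. $\blacksquare$

We now return to the proof of Thm. 2.

**Sampling noise.** The vector $\nabla f_t(p)$ is determined before the column index of round $t$ is drawn. So $\langle\nabla f_t(p),\delta_t-\bar\delta_t\rangle$ has mean zero. By (2), the identity $2d\tau/\gamma=q\gamma$, and $q_t\ge q$,

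$$\mathbb E\langle h_t,\delta_t-\bar\delta_t\rangle=\gamma^{-1}\mathbb E\langle a_t,\delta_t-\bar\delta_t\rangle\le q\gamma\,\mathbb E\|a_t\|_{H^{-1}}\le\gamma\,\mathbb E\big[\chi_t\|a_t\|_{H^{-1}}\big].$$

Lem. 9 gives $3\gamma\sum_j\|a_j\|_{H_j^{-1}}\le\frac12$ in each phase. Together with Lem. 11, this yields

$$\mathbb E\sum_tr_t\le\mathbb E\sum_te_t+\mathbb E\sum_{\mathrm{phases}}\Big(\|u-c\|_A^2-\|u-c^+\|_A^2+\tfrac12-\tfrac12Q_J(\bar p)\Big). \tag{9}$$

**Summing over phases.** By line 5, every phase except the last satisfies $\frac12-\frac12Q_J(\bar p)\le\frac12\operatorname{tr}(A^{-1}N)$. By Lem. 7, these terms contribute at most $\frac12+\frac12\mathbb E\sum_te_t$ to (9).

The next phase has center $c^+$ and matrix $A+N$, and initially $\|u-c\|_A^2\le1$. So the distance terms telescope to at most $1+\sum_{\mathrm{phases}}\|u-c^+\|_N^2$. By Lem. 10,

$$\|u-c^+\|_N^2=\sum_t\frac{\chi_t}{q_t}\langle h_t,u-c^+\rangle^2\le\sum_t\frac{\chi_t}{q_t}\big(2\rho_t^2+18e_t\big).$$

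Both $\rho_t$ and $e_t$ are determined before $\chi_t$ is drawn. Applying (3) and Lem. 7,

$$\mathbb E\sum_t(r_t-2\rho_t^2)\le\tfrac32+\tfrac{39}2\,\mathbb E\sum_te_t\le\tfrac32+39\,\Gamma .$$

With Lem. 8, this proves the regret bound for the ideal algorithm, with constants $3/2$ and $39$ in place of $2$ and $40$.

**Returning to Alg. 1.** By Lem. 6, passing to Alg. 1 changes the expected regret by at most $2LD$ and $\mathbb EV_T(u)$ by at most $L^2D^2$. The ideal $\mathbb E\tilde G_T$ is at most the real one plus a positive semidefinite matrix of trace at most $L^2$. Hence $\Gamma$ exceeds the real log-determinant by at most $\eta^2D^2L^2\le1/256$. The total correction is at most $(\frac18+\frac1{64}+\frac{39}{256})/\eta<1/(2\eta)$, which gives the stated bound.

**Counting refreshes.** Rounds with $q_t=q$ cause at most $qT$ refreshes in expectation. This proves the claim if $q=1$, so assume $q<1$.

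In the ideal algorithm, a round $t<T$ with $q_t=1$ ends a batch with $\|s\|_{A^{-1}}\ge\theta$. That batch has $\sum\sqrt{e_t}\ge\theta$. By Cauchy–Schwarz, Lem. 7 and $\Gamma\le d\log(1+T)$, the expected number of such rounds is at most

$$\frac{\sqrt{2Td\log(1+T)}}\theta=O\Big(\frac{d^4\,T^{1/2+2/k}\log^{5/2}T}q\Big).$$

Substituting $q$ gives the claimed count. Passing to Alg. 1 adds at most one in expectation. $\blacksquare$

### A.3 Proof of Corollary 3

The arithmetic cost is $O(dT)+\tilde O(d^5T^{4/5})=O(dT+\mathrm{poly}(d))$.

The log-determinant in Thm. 2 is at most $d\log(1+T)$. For the first item, take $\beta=\frac14\min\{\alpha,1/(4LD)\}$ and $\eta=\beta/4$. The best comparator is fixed in advance because the adversary is oblivious.

For the second item, take $\eta=\min\{1/(16LD),\sqrt{d\log(1+T)/\bar V}\}$.

For the third, the log-determinant is at most $\eta^2D^2\bar S$ by Lem. 1, and $\mathbb EV_T(u)\le D^2\bar S$. Take $\eta=\min\{1/(16LD),1/(D\sqrt{\bar S})\}$. $\blacksquare$

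### A.4 Proof of Theorem 4

The hypotheses imply $d\ge1/\kappa$, so $d$ is large. Ignoring one coordinate if necessary, assume $d=2m$, and write $x_t=(x_t',x_t'')\in\mathbb R^m\times\mathbb R^m$. Call a random vector *standard* if its law is $\mathcal N(0,I_m/m)$. We will choose a small constant $\kappa_1\le1/512$, and then choose $\kappa$ much smaller. Set

$$B=\Big\lfloor\min\Big\{\frac{\kappa_1m}{\ell w},\frac{\sqrt T}d\Big\}\Big\rfloor\ge1,\qquad\lambda=Bm,\qquad\varepsilon^2=\frac{Bm^2}{2^{10}\,T}\le\frac1{2^{10}B}.$$

It suffices to force expected regret $\Omega(\lambda)$.

#### A.4.1 The adversary

Draw an $m\times m$ matrix $W$ with independent $\mathcal N(0,1/m)$ entries. Divide time into $\lfloor T/B\rfloor$ *windows* of $B$ rounds, and use zero losses in any remaining rounds. Fix a $T^{-2}$-net of the ball of radius $T$ in $\mathbb R^m$, with at most $(3T^3)^m$ points.

The adversary produces vectors $z_t\in\mathbb R^m$. At the start of a window, with sums over past rounds, define

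$$F(v)=-\lambda\|v\|^2-\sum_t\big(\varepsilon\langle z_t,v\rangle+\varepsilon^2\langle z_t,v\rangle^2\big),\qquad S=\lambda I+\varepsilon^2\sum_tz_tz_t^\top .$$

Then $F(v)=F^*-\|v-v^*\|_S^2$, where $v^*$ is the maximizer. Let $\hat v$ be the net point nearest to $v^*$, and draw a standard vector $z$ for the window.

In each round $t$ of the window, after seeing $x_t$, let $z_t$ be the projection of $z$ onto $\{\hat v,x_t''\}^\perp$. Draw a fresh standard vector $\xi_t$, and reveal

$$\phi_t=(\xi_t,\;W\xi_t+\varepsilon z_t).$$

Let $\mathcal E$ be the event that $\|W\|\le3$ and that all the vectors $z$ and $\xi_t$ have norm at most $2$. Gaussian concentration gives $\Pr[\mathcal E^c]\le3Te^{-m/2}$. On $\mathcal E$, every $\|\phi_t\|\le10$.

The actual adversary switches to zero losses from the first round in which $\|\phi_t\|>10$. We analyze the game without this switch. To do so, extend the algorithm so that after such an input it plays $0$ and makes no further transfers. This takes one extra bit of fast memory and preserves the bandwidth bound. The two games agree on $\mathcal E$.

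For a window, let $E$ be the span of $\hat v$ and its $B$ vectors $x_t''$. Call the window *cheap* if it uses at most $10\ell B$ transfers.

**Lemma 12.** *For each window, the probability that it is cheap and $\|P_Ez\|>1/4$ is at most $1/100$.*

We prove the lemma in Sec. A.4.3, after deducing the theorem from it.

#### A.4.2 Accumulating regret

Let $Y$ be the span of the top $\lfloor m/100\rfloor$ eigenvectors of $S$ at the start of a window. Call the window *good* if $\|P_Ez\|\le1/4$ and $\|P_{Y^\perp}z\|\ge3/4$.

The second condition fails with probability at most $1/100$, since $z$ is independent of $Y$. The expected number of windows that are not cheap is at most $T/(10B)$, which is at most a fifth of all windows. Let $n_g$ be the number of good windows. Lem. 12 gives

$$\mathbb E[n_g\mathbf 1_{\mathcal E}]\ge\frac T{4B}. \tag{10}$$

**Progress in one window.** Work on $\mathcal E$. Then $\|v^*\|\le T$ and $\operatorname{tr}(S-\lambda I)\le4\varepsilon^2T=\lambda m/256$. In particular $\|S\|\le T$, so $\|\hat v-v^*\|_S^2\le T^{-3}$.

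Let $F_+$ and $S_+$ be the values after the window, and let $\sigma$ be the sum of its vectors $z_t$. These vectors are orthogonal to $\hat v$. So for every $h$,

$$F_+(\hat v+h)\ge F^*-2T^{-3}-\varepsilon\langle\sigma,h\rangle-2\|h\|_{S_+}^2 .$$

Maximizing over $h$ yields

$$F_+^*\ge F^*-2T^{-3}+\frac{\varepsilon^2}8\|\sigma\|_{S_+^{-1}}^2. \tag{11}$$

By the trace bound, the eigenvalues of $S$ on $Y^\perp$ are at most $2\lambda$. Also $S_+\preceq S+4B\varepsilon^2I\preceq S+\lambda I$. Hence $\|\sigma\|^2_{S_+^{-1}}\ge\|P_{Y^\perp}\sigma\|^2/(3\lambda)$.

In a good window, $\|z-z_t\|\le\|P_Ez\|\le1/4$ in every round, so $\|P_{Y^\perp}\sigma\|\ge B/2$. Summing (11) over all windows, the final maximum satisfies

$$F^*\ge n_g\iota-2T^{-2},\qquad\text{where}\quad\iota=\frac{\varepsilon^2B^2}{96\lambda}=\frac{\lambda}{96\cdot2^{10}}\cdot\frac BT .$$

**The comparator's loss.** If $\|v\|\le1/4$, then $u=(-W^\top v,v)$ lies in the unit ball and $\langle\phi_t,u\rangle=\varepsilon\langle z_t,v\rangle$. Its total loss is therefore at most $-F(v)$.

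If $\|v^*\|\le1/4$, take $v=v^*$. Otherwise take $v=v^*/(4\|v^*\|)$. Since $F(0)=0$, we have $F^*\ge\lambda\|v^*\|^2$, and concavity gives

$$F(v)\ge\frac{F^*}{4\|v^*\|}\ge\frac\lambda{16}\ge n_g\iota .$$

In both cases, on $\mathcal E$ some comparator has total loss at most $-n_g\iota+2T^{-2}$.

**The learner's loss.** Since $z_t\perp x_t''$, the learner's total loss is at least

$$\sum_t\langle\phi_t,x_t\rangle=\sum_t\langle\xi_t,\;x_t'+W^\top x_t''\rangle .$$

This is a martingale with mean zero and second moment $O(T)$. By Cauchy–Schwarz, restricting it to $\mathcal E$ changes its mean by $O(\sqrt{T\Pr[\mathcal E^c]})=o(1)$. Outside $\mathcal E$, the regret in the actual game is at least $-O(T)$, which also contributes $o(1)$. Here we used $T\le e^{\kappa d}$.

By (10), the expected regret is at least $\iota T/(4B)-o(1)=\Omega(\lambda)$. For a deterministic algorithm, some realized loss sequence attains at least the expectation, and that sequence can be fixed in advance. $\blacksquare$

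#### A.4.3 Proof of Lemma 12

Fix the window and the algorithm's random string. Let $\bar\xi$ be the average of the window's vectors $\xi_t$, and let $\Delta_t=\xi_t-\bar\xi$. Then $\sqrt B\,\bar\xi$ is standard. The variables $\bar\xi$, $z$ and $\Delta=(\Delta_t)_t$ are mutually independent, and jointly independent of $W$ and the earlier history.

**Replacing memory by advice.** An *advice string* $\omega$ consists of a state of fast memory, a net point $\hat v$, and a list of $\lfloor10\ell B\rfloor$ blocks. Its length in bits is at most

$$\kappa d^2+O(m\log T)+10\ell Bdw=O\big((\kappa+\kappa_1)m^2\big). \tag{12}$$

Given $\omega$, simulate the window from that state and with that net point. If the $j$-th transfer reads an address already written during the window, return the last value written there. If it reads any other address, return the $j$-th block of the list. If the transfer budget is exceeded, play $0$ for the rest of the window.

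Let $E_\omega$ be the resulting subspace $E$. Say that the simulation *succeeds* if $\|P_{E_\omega}z\|>1/4$. Let $\pi_\omega(W,\Delta)$ be the probability of success over $(\bar\xi,z)$.

The earlier history fixes both memories and $\hat v$. A cheap real window therefore equals the simulation for an advice string determined by its sequence of addresses. After padding, there are at most $2^{10\ell Bw}\le2^{10\kappa_1m}$ such sequences. Thus

$$\Pr\big[\text{cheap and }\|P_Ez\|>\tfrac14\;\big|\;W,\Delta,\text{history}\big]\le2^{10\kappa_1m}\max_\omega\pi_\omega(W,\Delta). \tag{13}$$

**A moment bound.** Let $n=\lfloor m/4\rfloor$. We claim that there is an absolute constant $\kappa_0>0$, independent of $\kappa_1$ and $\kappa$, such that for every fixed $\omega$ and $\Delta$,

$$\mathbb E_W\,\pi_\omega(W,\Delta)^n\le e^{-\kappa_0mn}. \tag{14}$$

The left side is the probability that $n$ simulations all succeed, when they share $W$ and $\Delta$ and use independent pairs $(\bar\xi^i,z^i)$.

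Consider simulation $i$. Condition on the vectors $W\Delta_t$ and on $(\bar\xi^j,W\bar\xi^j,z^j)$ for $j<i$. These determine the outcomes of the earlier simulations. They reveal $W$ only on a subspace of dimension at most $B+n\le m/2$.

Except with probability $e^{-\Omega(m)}$, the distance $\nu$ of $\bar\xi^i$ from that subspace is at least $1/(2\sqrt B)$. Condition on such a $\bar\xi^i$. Then $W\bar\xi^i=b+\nu\psi$, where $b$ is known and $\psi$ is standard and independent of $z^i$. The rotated vectors

$$\psi'=\frac{\nu\psi+\varepsilon z^i}{\sqrt{\nu^2+\varepsilon^2}},\qquad z'=\frac{\nu z^i-\varepsilon\psi}{\sqrt{\nu^2+\varepsilon^2}}$$

are independent and standard, and $z^i=(\varepsilon\psi'+\nu z')/\sqrt{\nu^2+\varepsilon^2}$. The second half of $\phi_t$ equals

$$W\Delta_t+b+\sqrt{\nu^2+\varepsilon^2}\,\psi'-\varepsilon P_{\mathrm{span}(\hat v,x_t'')}z^i .$$

Given $\psi'$, the simulation therefore observes $z'$ only through inner products with at most $B+1$ adaptively chosen vectors, and these vectors span $E_\omega$. Orthonormalize them in order. Each new direction is determined by the earlier observations, so it reveals a fresh $\mathcal N(0,1/m)$ coordinate of $z'$. Hence $m\|P_{E_\omega}z'\|^2$ is stochastically dominated by a $\chi^2$ variable with $B+1\le m/256$ degrees of freedom.

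Except with probability $e^{-\Omega(m)}$, we thus have $\|P_{E_\omega}z'\|\le1/8$ and $\|\psi'\|\le2$. Since $\varepsilon/\nu\le1/16$, it follows that

$$\|P_{E_\omega}z^i\|\le\frac\varepsilon\nu\|\psi'\|+\|P_{E_\omega}z'\|\le\frac14 .$$

So simulation $i$ succeeds with conditional probability at most $e^{-\kappa_0m}$. Multiplying over $i$ proves (14).

**Union bound.** By (14) and Markov's inequality, each $\omega$ satisfies

$$\Pr\big[\pi_\omega>e^{-\kappa_0m/2}\big]\le e^{-\kappa_0mn/2}.$$

Choose $\kappa_1$ and $\kappa$ small relative to $\kappa_0$. By (12) and a union bound, $\max_\omega\pi_\omega\le e^{-\kappa_0m/2}$ except with probability $e^{-\Omega(m^2)}$. On that event the right side of (13) is $e^{-\Omega(m)}$. The total probability is below $1/100$ for large $m$. $\blacksquare$

### A.5 Proof of Observation 5

Gradient descent needs no transfers and has regret $O(\sqrt T)$ [28].

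For the other bound, hold the iterate fixed for $B=\lceil2d/\ell\rceil$ rounds, and run ONS on the average loss of each complete group of $B$ rounds. By Jensen's inequality, averaging preserves the curvature $\beta$. ONS has regret $O(d\log T)$ on the averaged losses [3], so the total regret is $O(Bd\log T)$.

Keep the iterate and the running gradient sum in fast memory. Keep the ONS matrix $A$ in $d$ blocks of slow memory. Reading and rewriting it once per group takes at most $\ell T$ transfers.

Finally, round gradients and iterates toward zero to multiples of $T^{-5}$. The entries of $A$ then have a common denominator and are stored exactly in $O(\log T)$ bits. The analysis of ONS sums at most $T$ inequalities in the quantities $\langle g,x-u\rangle$ and $\|x-u\|_A^2$, where $\|A\|=O(T)$. Rounding changes each by $O(T^{-3})$, so it adds $O(1)$ to the regret. The same argument applies to gradient descent. $\blacksquare$
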